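# Still Mine: A Short Proof of Bao's LLM Ownership Identification Theorem Under Its Regularity and Genericity Assumptions

Claude

*Autonomous unpublished manuscript*

## Abstract

Someone who steals an LLM can disguise it by secretly changing its decoding parameters. Bao showed that the owner can still recognize the model from sampled text with error probability tending to zero, provided that the probe strings satisfy regularity conditions and unrelated models satisfy a genericity axiom. The original proof develops the variance, bias and limiting normal distribution of the test statistic. We prove the theorem, for the same tests and under the same assumptions, without any of these. One identity handles the decoder, and one coin-tossing inequality, proved in a few lines, handles the sampling. For Bao's suggested thresholds, the same argument shows that the verdict is almost surely correct from some point on. An appendix shows that this almost-sure conclusion fails for some of the other permitted thresholds.

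## Introduction

The weights of an LLM are expensive to produce and cheap to copy. The owner of LLM A may therefore need to decide whether a suspect service, LLM B, is running those weights. We begin by placing the theorem among the main approaches to this question.

**#1: White-box Methods**

These compare the parameters or internal representations of the two models [1, 2]. They need access that the suspect can refuse.

**#2: Backdoor-Style Black-Box Methods**

These train a secret response into LLM A and later try to elicit it from LLM B [3, 4]. They require changing LLM A before the theft.

**#3: Non-Invasive Black-Box Methods**

These use the outputs of an unaltered model. Gao, Liang and Guestrin [5] compare a service with a reference model through a two-sample test. Mei et al. [6] allow for unknown decoding settings by fitting a temperature and calibrating empirically.

Two works are closest to ours. Naseh et al. [7] recover a hidden temperature from ratios of token probabilities, observing that top-k and nucleus truncation cancel in such ratios. Bao [8] also accounts for logit biases and penalties, and constructs consistent ownership tests. The threat model, the statistics, the tests and the identity in Theorem 1 below all come from [8]. We know of no other proof of its main theorem.

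**The scope of this paper**

The main theorem of [8] consists of the properties of its "estimator algorithm" and its "hypothesis test", together with the existence of a statistic to which they apply. It assumes regular probe strings and a genericity axiom, both stated below. We prove the properties in Theorem 2 and the existence in "Specific Examples". We allow every test function and threshold allowed in [8], along with unequal sample sizes and shared samples.

The long part of the original proof shows that a copy is unlikely to be rejected. It uses a multinomial covariance calculation, two second-order bias expansions and their extension to shared samples, asymptotic normality, a two-sided variance estimate, and a comparison of Gaussian quantiles (Lemma 4 and Theorems 9, 14, 16, 17 and 19 there). We replace this chain with one observation: *a copy can be rejected only if some observed frequency misses its probability by more than a fixed multiple of the threshold.* That is an event about tossing a coin.

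The tools are classical. Lemma 1 is a weak form of Hoeffding's inequality [9], with the usual exponential-moment proof. Shrinking a threshold slowly enough to make only finitely many errors is an idea found in Cover [10], Kulkarni and Zeitouni [11], and Dembo and Peres [12]. Our contribution is the short proof assembled from these tools.

## Setting

**Threat Model**

We know the logits of LLM A. We may call LLM B on prompts of our choice, and repeated calls on one prompt give independent, identically distributed outputs. There are two cases.

- $H_0$ (LLM A = LLM B): LLM B is LLM A run with hidden, fixed decoding parameters and no other modification. The adversary may know our procedure when choosing them.
- $H_1$ (LLM A ≠ LLM B): LLM B is an unrelated model. Axiom 1 below makes this precise.

As in [8], fine-tuned copies and deliberate impersonation are outside the model.

**Key Assumptions of the Threat Model**

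Under $H_0$, the first token is drawn from the softmax of the logits after the decoding parameters have acted. The table lists all parameters allowed in [8], grouped by their action at the first token.

| Type | Parameters | Action on the logits |
|---|---|---|
| Temperature | temperature | Divides all logits by $T>0$ |
| Bias | logit bias; tool toggle with a finite offset | Adds to each token's logit a constant independent of the prompt |
| Penalty | frequency, presence and repetition penalties | Changes only the logits of tokens occurring in the prompt |
| Mask | top-p, top-k, typical-p, min-p, top-a/η, tail-free, JSON mode, no-repeat n-gram, Mirostat, Mirostat 2; tool toggle with an infinite offset | Sets some logits to $-\infty$ and leaves the rest unchanged |

**Definitions**

Fix distinct prompts $C_1,\dots,C_m$ and distinct strings $a_1,\dots,a_k,b_1,\dots,b_k$, called *probes*. Let $p_j(t)$ be the probability that the output of LLM B on $C_j$ begins with the string $t$.

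The **(†) Regularity Conditions** require the following of every probe $t$:

1. It is a token of LLM A.
2. An output of LLM A begins with the string $t$ exactly when its first token is $t$.
3. It is not among the tokens of any $C_j$.
4. $p_j(t)>0$ for every $j$.

Write $z_j(t)$ for the logit of $t$ under LLM A on $C_j$, and put

$$\Delta z_j=\sum_{i=1}^k\big(z_j(a_i)-z_j(b_i)\big),\qquad c_j=\sum_{i=1}^k\big(\ln p_j(a_i)-\ln p_j(b_i)\big).$$

The owner can compute $\Delta z_j$ but must estimate $c_j$.

## Theoretical Consequences of LLM A = LLM B

**Theorem 1** (Bao)**:** Assume $H_0$ and (†). There is a number $\Delta b$, depending only on the probes and the decoding parameters, such that

$$c_j=\frac{\Delta z_j+\Delta b}{T}\qquad\text{for every } j.$$

**Proof:** Follow a probe $t$ through the decoder. By conditions 1 and 2, $p_j(t)$ is its first-token probability. By condition 3 no penalty affects its logit, and by condition 4 no mask removes it. Its final logit is therefore $(z_j(t)+\beta_t)/T$, with $\beta_t$ independent of $j$. (A bias applied after the temperature enters $\beta_t$ multiplied by $T$.) If $Z_j$ is the softmax denominator, then

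$$\ln p_j(t)=\frac{z_j(t)+\beta_t}{T}-\ln Z_j .$$

Add this over the $a_i$ and subtract it over the $b_i$. The terms $\ln Z_j$ cancel, which gives the claim with $\Delta b=\sum_i(\beta_{a_i}-\beta_{b_i})$. □

## Determining LLM Ownership Identity

**Definitions**

In the general method, prompts may repeat, and each index $j$ has its own probes $a_{i,j},b_{i,j}$ for $1\le i\le k_j$. Collect the $d=2\sum_j k_j$ probabilities $p_j(a_{i,j})$ and $p_j(b_{i,j})$ into a vector $p$. The **(††) Regularity Conditions** say only that every entry of $p$ is positive.

An *experiment* is a sequence of independent calls to LLM B on one prompt. We run $w$ experiments and read the first $N^{(r)}$ outputs of the $r$-th. Each index $j$ takes its data from one experiment on $C_j$, which other indices may share. Let $\hat p$ be the vector of observed frequencies corresponding to $p$.

Define the smooth map $G:(0,\infty)^d\to\mathbb R^m$ and the vectors $c$ and $g$ by

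$$G_j(x)=\sum_{i=1}^{k_j}\big(\ln x_j(a_{i,j})-\ln x_j(b_{i,j})\big),\qquad c=G(p),\qquad g=G(\hat p).$$

Using counts instead of frequencies, as [8] does, gives the same $g$.

Finally, let $n=\min_r N^{(r)}$. All limits are taken as $n\to\infty$, with no restriction on the ratios of the sample sizes. "Eventually" means for all sample sizes with $n$ large enough.

### The General Method

Let $\phi$ be a differentiable real function on an open set $U\subseteq\mathbb R^m$, and let $C$ be a known constant. Call $(\phi,C)$ *admissible* if $c\in U$ and $\phi(c)=C$ under $H_0$. The alternative is governed by Bao's modeling assumption.

**Axiom 1:** Under $H_1$, LLM B is drawn at random, and with probability 1 the value $\phi(c)$ is defined and different from $C$.

**The Estimator Algorithm.** Declare LLM B a copy exactly when $\phi(g)\to C$.

**The Hypothesis Test.** Choose a threshold $\epsilon=\epsilon(N^{(1)},\dots,N^{(w)})>0$ with

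$$\epsilon\to0\qquad\text{and}\qquad n\epsilon^2\to\infty .$$

Reject $H_0$ when $|\phi(g)-C|>\epsilon$. When $\phi(g)$ is undefined, for instance because a count is zero, either verdict may be returned.

**Theorem 2 (Main Theorem):** Assume (††), let $(\phi,C)$ be admissible, and assume Axiom 1. For every threshold as above:

1. Almost surely, $\phi(g)$ is eventually defined and converges to $\phi(c)$. The estimator algorithm is correct with probability 1 under both hypotheses.
2. Under $H_1$, almost surely the test eventually rejects. In particular, the probability of rejection tends to 1.
3. Under $H_0$, the probability of rejection tends to 0.
4. Under $H_0$, if also $n\epsilon^2/\ln n\to\infty$, then almost surely the test eventually does not reject. This covers the thresholds $\epsilon=n^{-\alpha}$, $0<\alpha<1/2$, suggested in [8].

The proof follows the examples (★).

**Comment:** These hypotheses include those of [8].

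- There, $\phi$ is real-analytic on $\mathbb R^m$ and $\phi(g)$ is consistent for $C$ under $H_0$. This forces $\phi(c)=C$, because our proof that $\phi(g)\to\phi(c)$ makes no use of $C$. For such $\phi$, our Axiom 1 is identical to Bao's.
- The threshold condition there is $\epsilon\big/\sqrt{\sum_r 1/N^{(r)}}\to\infty$. This is equivalent to $n\epsilon^2\to\infty$, since $1/n\le\sum_r1/N^{(r)}\le w/n$.

**Comment 2:** Bao words the guarantee under $H_0$ as holding "with probability 1" in the limit. The quantile argument given for it addresses part 3. Read as a statement about sample paths, the guarantee is the conclusion of part 4. That reading does need an extra condition on $\epsilon$: the Appendix shows that it is false without one.

### Specific Examples

**A Linear Method.** Take three prompts and one list of probes satisfying (†). A single pair of probes suffices. By Theorem 1, under $H_0$ the vector $c\in\mathbb R^3$ is a linear combination of the known vectors $(\Delta z_1,\Delta z_2,\Delta z_3)$ and $(1,1,1)$. Choose $\lambda\ne0$ orthogonal to both. Then

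$$\phi(x)=\lambda\cdot x,\qquad C=0$$

is admissible. This $\phi$ is nonconstant and real-analytic on all of $\mathbb R^3$, which proves the existence assertion. Axiom 1 says here that an unrelated model almost surely avoids one fixed plane.

**Naive Methods I and II.** Bao's two examples are covered as well. Take prompt pairs $(C_1,C_2)$ and $(C_3,C_4)$, each with a list of probes satisfying (†), such that $\Delta z_1\ne\Delta z_2$ and $\Delta z_3\ne\Delta z_4$. On $U=\{x: x_1\ne x_2,\ x_3\ne x_4\}$, set

$$\phi_{\rm I}(x)=\frac{\Delta z_1-\Delta z_2}{x_1-x_2}-\frac{\Delta z_3-\Delta z_4}{x_3-x_4},\qquad
\phi_{\rm II}(x)=\frac{x_2\Delta z_1-x_1\Delta z_2}{x_1-x_2}-\frac{x_4\Delta z_3-x_3\Delta z_4}{x_3-x_4}.$$

For $\phi_{\rm II}$, both pairs use the same probes. Under $H_0$, Theorem 1 gives $c\in U$, $\phi_{\rm I}(c)=T-T=0$ and $\phi_{\rm II}(c)=\Delta b-\Delta b=0$. So both are admissible with $C=0$.

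**Comment:** For these two functions, Axiom 1 includes the requirement that the denominators do not vanish at $c$. This is implicit in [8], where the stated limits have those denominators. When the $\Delta z_j$ are distinct, the linear method is Method I with common probes, one shared prompt and the denominators cleared.

### Deferred Proofs (★)

**Lemma 1:** Let $\hat q$ be the frequency of heads in $N$ independent tosses of a coin with heads probability $q$. For $0<t\le 1/2$,

$$P(|\hat q-q|>t)\le 2e^{-Nt^2}.$$

**Proof:** Let $X\in\{0,1\}$ be one toss. Since $e^u\le1+u+u^2$ for $|u|\le1$,

$$E\,e^{\pm2t(X-q)}\le1+4t^2q(1-q)\le e^{t^2}.$$

By independence, $E\,e^{\pm2tN(\hat q-q)}\le e^{Nt^2}$. Markov's inequality bounds each of the two tails by $e^{-2Nt^2}e^{Nt^2}$. □

**Proof of Theorem 2:** Fix LLM B with $c\in U$. Under $H_1$, we condition on the draw of LLM B and discard the null event excluded by Axiom 1. Let $D=\|\hat p-p\|_\infty$.

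By (††), $\phi\circ G$ is defined near $p$ and differentiable at $p$. Hence there are constants $L>0$ and $0<\delta\le1/2$ such that

$$D\le\delta\quad\Longrightarrow\quad \phi(g)\text{ is defined and }|\phi(g)-\phi(c)|\le LD. \tag{1}$$

Each entry of $\hat p$ is the frequency of heads in some number $N\ge n$ of coin tosses. For large $N$, Lemma 1 with $t_N=\sqrt{2\ln N/N}$ gives the summable bound $2/N^2$. Apply the Borel–Cantelli lemma to each of the $d$ entries separately. Since $t_N$ decreases for $N\ge3$, we obtain

$$D\le\sqrt{2\ln n/n}\quad\text{eventually, almost surely.} \tag{2}$$

*Parts 1 and 2.* By (1) and (2), $\phi(g)\to\phi(c)$ almost surely. This limit equals $C$ under $H_0$ and differs from $C$ under $H_1$. In the second case, $|\phi(g)-C|$ has a positive limit while $\epsilon\to0$, so the test eventually rejects.

*Parts 3 and 4.* Assume $H_0$, and take $n$ large enough that $\epsilon/L\le\delta$. By (1), rejection forces $D>\epsilon/L$. Lemma 1 and a union bound give

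$$P(\text{reject})\le 2d\,e^{-n\epsilon^2/L^2}\longrightarrow0 .$$

If $n\epsilon^2/\ln n\to\infty$, then (2) shows that almost surely $D\le\epsilon/L$ eventually, so the rejections stop. □

### Final remarks for this section

A union bound is unaffected by dependence, so shared experiments and overlapping probes need no separate treatment. The proof takes no moments of $\phi(g)$, which matters because zero counts can leave it undefined with positive probability. It also allows $\nabla\phi(c)=0$, where the normal approximation degenerates.

Inequality (1) is the deterministic step behind the delta method. Combining it with the central limit theorem would give part 3, but the almost-sure statements would need a second tool. Lemma 1 gives all four parts.

The constants $L$ and $\delta$ depend on the hidden parameters, but the test does not use them. As in [8], the guarantee therefore holds for each fixed choice of parameters under which the probes are regular, however well informed the adversary was. We do not claim that one sample size works for all such choices.

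## Conclusion

Under Bao's regularity conditions and genericity axiom, consistent ownership identification follows from the softmax formula, a local bound on a differentiable function, and a tail bound for a coin. The variance formulas and query-allocation results of [8] concern efficiency. They are not needed for identification, and we have not reproved them.

## Appendix

**Which thresholds give an almost-sure guarantee?**

This appendix is not used in the proof of Theorem 2. It relies on the law of the iterated logarithm [13]: if $Y_1,Y_2,\dots$ are i.i.d. with mean 0 and finite variance $\sigma^2$, then almost surely

$$\limsup_{N\to\infty}\frac{|Y_1+\dots+Y_N|}{\sqrt{N\ln\ln N}}=\sigma\sqrt2 .$$

**Theorem 3:**

1. Part 4 of Theorem 2 remains true under the weaker condition $n\epsilon^2/\ln\ln n\to\infty$.
2. Take three distinct prompts and two probes $a,b$ satisfying conditions 1–3 of (†). Run the linear method on three independent experiments of $n$ calls each, with the permitted threshold $\epsilon=K\sqrt{\ln\ln n/n}$ for $n\ge16$, where $K>0$ is any constant. Then some copy of LLM A satisfying (†) is almost surely rejected for infinitely many $n$.

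**Proof:** For the first claim, apply the law to each entry of $\hat p$. Since $\ln\ln N/N$ is eventually decreasing, (2) improves to $D=O(\sqrt{\ln\ln n/n})$ almost surely. The rest of the proof is unchanged.

For the second claim, let LLM B be LLM A at temperature 1, modified only by a finite bias $\beta$ on $a$. Then (†) holds. Let $I_{j,s}(t)$ indicate that the $s$-th output on $C_j$ begins with $t$, and set

$$Y_s=\sum_{j=1}^3\lambda_j\left(\frac{I_{j,s}(a)}{p_j(a)}-\frac{I_{j,s}(b)}{p_j(b)}\right).$$

The $Y_s$ are i.i.d. with mean 0. The experiments are independent, and $a$ and $b$ cannot both be the first token, so

$$\sigma^2=\sum_{j=1}^3\lambda_j^2\left(\frac1{p_j(a)}+\frac1{p_j(b)}\right).$$

As $\beta\to-\infty$, every $p_j(a)$ tends to 0. We may therefore fix $\beta$ with $\sigma\sqrt2>K$. Expanding the logarithms, and using $\phi(c)=0$ and (2), gives almost surely

$$\phi(g)=\frac1n\sum_{s=1}^nY_s+O(D^2)=\frac1n\sum_{s=1}^nY_s+O\!\left(\frac{\ln n}{n}\right).$$

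Hence $\limsup|\phi(g)|/\epsilon=\sigma\sqrt2/K>1$ almost surely. □
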